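\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE High-Precision Linear Classification and Linear Programming\\ with $\tO(\sqrt{nd})$ Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
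\maketitle

\vspace{-0.4in}

\begin{abstract}
Finding a hyperplane that separates $n$ labeled examples in $\R^d$ is one of the oldest problems in learning theory. When the margin $\gamma$ is small, its quantum query complexity has been known only to lie between $\Omega(\sqrt{nd})$ and $\tO(d\sqrt n\log(1/\gamma))$, where a query returns one example. The same gap is open for linear programs with $n$ constraints and $d$ variables. We close it up to logarithmic factors. Our algorithm finds a separator, and even a nearly maximum-margin one, with $\tO(\sqrt{nd}\log(1/\gamma))$ queries, and it solves bounded linear programs to accuracy $\varepsilon$ with $\tO(\sqrt{nd}\log(1/\varepsilon))$ queries. When a query returns a single feature, the cost is $d$ times larger, which is again nearly optimal. The algorithm follows the central path of a randomized barrier that depends on only $\tO(d)$ examples at a time. We show that new examples approach this path slowly enough to be collected in batches by Grover search.
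\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear classification is a standard test case for the power of quantum computers in learning. We are given examples $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i=1,\dots,n$, with $\|x_i\|_2\le 1$. Under the promise that their margin satisfies
\begin{equation}\label{eq:margin}
\gamma^*:=\max_{\|w\|_2=1}\ \min_{1\le i\le n}\ y_i\,x_i^\top w\ \ge\ \gamma>0,
\end{equation}
we must output a \emph{separator}, that is, a vector $w$ with $y_ix_i^\top w>0$ for every $i$. A classical algorithm has to read $\Omega(n)$ examples. A quantum algorithm can read examples in superposition, and since the work of \citet{wiebe2016} the question has been how many such queries it needs.

Known algorithms fall into two groups. Those in the first group pay a power of $1/\gamma$. The quantum perceptron, for instance, makes $\tO(\sqrt n/\gamma^2)$ queries. Those in the second group treat the task as a linear program and pay a power of $d$, but only a logarithm of $1/\gamma$. They are the ones that remain useful when the margin is small or high precision is required. To our knowledge, the best bound in the second group is $\tO(d\sqrt n\log(1/\gamma))$. It comes from running a cutting-plane method and finding each violated constraint by Grover search \citep{apers2023,sun2025}. The known lower bound is $\Omega(\sqrt{nd})$ \citep{vanapeldoorn2020a,apers2023}, which leaves a gap of $\sqrt d$.

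The lower bound is the cost of finding $d$ hidden items \emph{in one batch}. Three obstacles stand in the way of matching it. (i) Adaptivity: a cutting-plane method uses only about $d$ constraints, but it asks for them one at a time, and each costs $\sqrt n$. (ii) Dense barriers: an interior point method needs only about $\sqrt d$ iterations, but its barrier involves all $n$ constraints. Approximating the Hessian afresh costs $\sqrt{nd}$ per iteration, which leads to $d\sqrt n$ again. (iii) Feedback: if we keep only a few constraints, then adding one moves the iterate, and this can make further constraints necessary.

We overcome these obstacles for the more general problem
\begin{equation}\label{eq:problem}
\Phi^*=\min_{w\in[-1,1]^d}\Phi(w),\qquad \Phi(w)=g(w)+\max_{1\le i\le n}\big(\alpha_i^\top w+\beta_i\big),
\end{equation}
where $g$ is a known convex function and the rows $(\alpha_i,\beta_i)$ must be queried. Our algorithm maintains a point and an ellipsoid around it. A constraint exerts force only after it comes closer to the ellipsoid than its own randomly chosen threshold. As a result, the central path can be computed \emph{exactly} from a small set of constraints. When the logarithm of the path parameter advances by $\eta$, on average only $\tO(\eta^2d)$ constraints move noticeably closer while near their thresholds. Finding them costs about $\eta\sqrt{nd}$ queries. There are $1/\eta$ such windows in a unit interval, so every time scale costs the same $\sqrt{nd}$.

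\textbf{Contributions.} Our results are the following.
\begin{enumerate}
\item[(i)] We solve \eqref{eq:problem} to accuracy $\varepsilon$ with $\cO(\sqrt{nd}\,\log(d/\varepsilon)\log^4n)$ row queries (Theorem~\ref{thm:main}). No conditioning or general-position assumption is made. This covers hard-margin support vector machines, minimum enclosing balls and bounded linear programs.
\item[(ii)] We determine the quantum query complexity of finding a separator. Up to factors polylogarithmic in $n$ and one factor $\log(1/\gamma)$, it is
\[
\min\big\{n,\ \sqrt{nd},\ \sqrt n/\gamma\big\}
\]
example queries. For $n\ge2d$ and $\gamma\le1/(3d^2)$ it is $d^{3/2}\sqrt n$ single-feature queries, up to the same factors (Corollary~\ref{cor:class} and Theorem~\ref{thm:lower}).
\item[(iii)] We construct a central path that can be followed in $\tO(\sqrt d\log(1/\varepsilon))$ rounds while collecting only $\tO(d\log(1/\varepsilon))$ constraints in total. It has the round count of an interior point method and the constraint count of a cutting-plane method. This part of the argument is classical.
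\end{enumerate}
All our bounds concern queries. We make no claim about gate complexity.

\subsection{Related Work}
We first review quantum algorithms for the problem, and then the classical ideas that our proof builds on.

\textbf{Quantum perspective:} \citet{wiebe2016} introduced the quantum perceptron. \citet{roget2022} stated a bound of $\tO(\sqrt n/\gamma)$, based on an estimate of the probability that a Gaussian vector separates the data. \citet{sun2025} showed that this probability can be exponentially small in $d$, and they combined the ellipsoid and cutting-plane methods with quantum search. Other algorithms achieve square-root dependence on both dimensions of the data matrix, at a cost polynomial in the inverse accuracy \citep{li2019,bouland2023}. For high precision, the closest work is that of \citet{apers2023}. They give a quantum interior point method with running time $\sqrt n\cdot\mathrm{poly}(d,\log n,\log(1/\varepsilon))$. It rests on a spectral approximation routine that uses $\tO(\sqrt{nd})$ row queries per call, and its query count does not fall below that of the cutting-plane method. The $\Omega(d^{3/2}\sqrt n)$ entry-query lower bound for linear programs is due to \citet{vanapeldoorn2020a}. Our lower bounds adapt its search-and-majority structure to classification and are included for completeness. The main new result is the upper bound.

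\textbf{Optimization perspective:} Solving a tall linear program through a small working set goes back to \citet{clarkson1995}. Our barrier is a soft version of the largest inscribed ellipsoid \citep{tarasov1988}. It is closely related to the volumetric barrier of \citet{vaidya1996} and to the Lewis weight barrier with which \citet{lee2019} obtained $\tO(\sqrt d)$ iterations. Its optimality condition is a weighted form of the isotropy condition of \citet{forster2002}, and we use the geodesic convexity familiar from covariance estimation \citep{wiesel2012}. The principle that about $k^2$ coordinates change in $k$ steps, and the dyadic schedule that exploits it, come from robust interior point methods \citep{cohen2019,brand2020,lee2021}. Those methods read all the constraints. \citet{kelner2006} perturbed constraints by exponential random variables in their simplex algorithm, and our change of measure is the one used for Follow the Perturbed Leader \citep{kalai2005}. What we add is a barrier with exactly zero weight on most constraints, together with a proof that random thresholds control the constraints that it ignores.

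\section{From Dense to Sparse Barriers}
\label{sec:barrier}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $h_+=\max\{h,0\}$ and $\|a\|_M=(a^\top Ma)^{1/2}$. The standard basis vectors are $\be_j$. Logarithms are natural, $C$ denotes an absolute constant, and $\tO(\cdot)$ hides factors polylogarithmic in $n$ and $d$.

In \eqref{eq:problem} we assume that $n\ge2$, $\|\alpha_i\|_2\le1$ and $|\beta_i|\le1$, and that $g:\R^d\to\R$ is convex and twice continuously differentiable. The entries of the data belong to an arbitrary finite set of reals and are encoded as bit strings. A \emph{row query} is the unitary $|i\rangle|s\rangle\mapsto|i\rangle|s\oplus(\alpha_i,\beta_i)\rangle$. In classification it returns the example $(x_i,y_i)$. An \emph{entry query} returns one coordinate of a row, so a row query can be simulated by $d+1$ entry queries. As usual in query complexity, operations that do not access the data are free.

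We first pass to epigraph form. Let $D=d+1$, $z=(w,r)\in\R^D$ and $f(z)=g(w)+r$. Row $i\in[n]$ gives the constraint
\[
s_i(z):=r-\alpha_i^\top w-\beta_i\ge0,\qquad\text{with normal } a_i:=-\nabla s_i=(\alpha_i,-1).
\]
We also confine $z$ to the box $[-1,1]^d\times[-2\sqrt d,\,100\sqrt d]$. Its $2D$ facets are indexed by a set $\cB$ disjoint from $[n]$. For $i\in\cB$, the slack $s_i(z)$ is the distance to the facet, and $a_i=-\nabla s_i$ is one of the vectors $\pm\be_j$. Since $|\alpha_i^\top w+\beta_i|\le2\sqrt d$ on the cube, the minimum of $f$ subject to all these constraints is $\Phi^*$.

Each row $i\in[n]$ receives an \emph{offset} $\rho_i$, and we put $\rho_i=0$ for $i\in\cB$. For a positive definite $D\times D$ matrix $M$, the \emph{height} of constraint $i$ is
\begin{equation}\label{eq:height}
h_i(z,M)=\log\frac{\|a_i\|_M}{s_i(z)}+\rho_i ,
\end{equation}
with $h_i=+\infty$ if $s_i(z)\le0$. The ratio in \eqref{eq:height} equals one when the ellipsoid with center $z$ and shape matrix $M$ touches the constraint. For $t>0$ and a working set $W\subseteq[n]$, we define
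\begin{equation}\label{eq:barrier}
F_{t,W}(z,M)=t f(z)-r-\frac12\log\det M+\sum_{i\in\cB\cup W}\psi\big(h_i(z,M)\big),\qquad \psi(h)=\frac{h_+^3}{3}.
\end{equation}
Its domain consists of the pairs with $M\succ0$ and $s_i(z)>0$ for all $i\in\cB\cup W$. We call its minimizer the \emph{center} of $W$ at time $t$.

The determinant inflates the ellipsoid, and the penalties hold it back. The term $-r$ keeps the center far from all rows at $t=1/2$, so that the path can be started without any query. The penalty $\psi$ is chosen for two properties. It vanishes for $h\le0$, so constraints of nonpositive height can be dropped without changing the center. Its second derivative is small near zero, so a constraint that has just become active cannot push itself away.

\subsection{Algorithm}
Given $\varepsilon\in(0,1/2]$, let $q=224\log(en)$ and $L=\lceil\log(208d/\varepsilon)\rceil$. Let $m$ be the smallest positive integer with $2^m\ge6000\sqrt d\,q(m+2)$, and set
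\begin{equation}\label{eq:params}
b=\frac1{q(m+2)},\qquad K=L2^m,\qquad t_k=\tfrac12\exp(k2^{-m})\quad(0\le k\le K).
\end{equation}
These choices give $b\le1/224$ and $6000\sqrt d\,2^{-m}\le b$. The \emph{level} $\nu(k)$ of step $k$ is the largest $\ell\le m$ such that $2^\ell$ divides $k$. The procedure is given in Algorithm~\ref{alg:1}.

\begin{algorithm}[t]
\caption{Sparse Path Following}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE row oracle, convex function $g$, accuracy $\varepsilon$
\STATE draw $\rho_1,\dots,\rho_n$ independently from the exponential distribution of rate $q$, and set $W=\emptyset$
\FOR{$k=1,\dots,K$}
\STATE compute the center $(z_k,M_k)$ of $W$ at time $t_k$
\STATE by quantum search, find all $i\in[n]\setminus W$ with $h_i(z_k,M_k)\ge-(\nu(k)+1)\,b$
\STATE read these rows and add them to $W$
\ENDFOR
\RETURN the first $d$ coordinates of $z_K$
\end{algorithmic}
\end{algorithm}

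\subsection{Query Efficient Search Schedule}
Line 3 uses only rows that have already been read. The condition in line 4 depends on row $i$ and on known quantities, so it can be evaluated in superposition with two row queries. The threshold in that line serves two purposes.

\noindent\textbf{Frequent, short-range searches:} Every step collects the constraints of height at least $-b$. No other constraint can become active before the next step, which makes the algorithm correct.

\noindent\textbf{Rare, long-range searches:} A step of level $\ell<m$ is preceded, $2^\ell$ steps earlier, by a search that reached at least $b$ further down. Hence it can only find constraints whose height rose by $b$ within $2^\ell$ steps. We will show that their average number is $\tO(4^\ell)$. The search then costs $\tO(2^\ell\sqrt n)$, which is $\tO(\sqrt n)$ per step.

\section{Theory}
\label{sec:theory}

We begin with the optimality conditions of the barrier. All proofs are in the appendix. At a point $(z,M)$, write
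\[
\lambda_i=\psi'(h_i)=(h_i)_+^2,\qquad u_i=M^{1/2}a_i/\|a_i\|_M .
\]

\begin{lemma}\label{lem:center}
For every $t>0$, $W\subseteq[n]$ and $\rho\in\R^n$, the function $F_{t,W}$ has exactly one stationary point. This point is its minimizer and is continuously differentiable in $(t,\rho)$. It satisfies
\begin{equation}\label{eq:kkt}
\sum_{i\in\cB\cup W}\lambda_iu_iu_i^\top=I_D,\qquad t\nabla f(z)-\be_D+\sum_{i\in\cB\cup W}\lambda_i\frac{a_i}{s_i(z)}=0 .
\end{equation}
In particular, $\sum_i\lambda_i=D$, and $h_i\le1$ for all $i\in\cB\cup W$.
\end{lemma}

The analysis concerns the center of the \emph{full} set $W=[n]$. We denote it by $(z(t),M(t))$, with $z(t)=(w(t),r(t))$. We write $h_i(t)$ for the heights at this point, or $h_i(t;\rho)$ when the offsets vary. The next lemma says that this path is determined by its active constraints, starts far from every row, and ends at the optimum.

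\begin{lemma}\label{lem:path}
The full path has the following properties.
\begin{enumerate}
\item[(i)] If $h_i(t)\le0$ for all $i\in[n]\setminus W$, then the center of $W$ at time $t$ is $(z(t),M(t))$.
\item[(ii)] If $\rho\in[0,1]^n$, then $h_i(1/2)\le-1$ for all $i\in[n]$.
\item[(iii)] For all $t>0$ and all $\rho$, we have $\Phi^*\le\Phi(w(t))\le f(z(t))\le\Phi^*+104d/t$.
\end{enumerate}
\end{lemma}

Next we bound the response of a height to the path parameter and to its own offset. Both bounds come from the first identity in \eqref{eq:kkt}, which forces the active constraints to supply curvature in every direction.

\begin{lemma}\label{lem:sens}
If $\rho\in[0,1]^n$, then for all $t>0$ and $i\in[n]$,
\[
\Big|t\,\frac{\partial h_i(t;\rho)}{\partial t}\Big|\le6000\sqrt d
\qquad\text{and}\qquad
1-224\,\big(h_i(t;\rho)\big)_+\le\frac{\partial h_i(t;\rho)}{\partial\rho_i}\le1 .
\]
\end{lemma}

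The first bound justifies the step size in \eqref{eq:params}. To control the size of the batches, we show that activating a constraint must be paid for by a decrease in the objective.

\begin{lemma}\label{lem:cost}
For all $\rho$ and all $0<t<t'$,
\[
\sum_{i\in[n]:\ h_i(t)\le0}\psi\big(h_i(t')\big)\le(t'-t)\big(f(z(t))-f(z(t'))\big).
\]
\end{lemma}

On average, both factors on the right are proportional to the length of the window. This is the source of the quadratic law. However, Lemma~\ref{lem:cost} says nothing about constraints that approach height zero and stop short of it, and the algorithm has to collect those too. This is where the offsets are used. Raising the offset of such a constraint slightly turns its approach into an activation, by Lemma~\ref{lem:sens}, and it changes the probability density by only a constant factor. Let $\cG$ be the event $\{\max_i\rho_i\le1/2\}$.

\begin{prp}\label{prp:cross}
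Let the offsets be drawn as in Algorithm~\ref{alg:1}, and let $0\le\theta\le1/q-b$.
\begin{enumerate}
\item[(i)] For every $t>0$, we have $\E\big[\one_\cG\cdot\#\{i\in[n]:h_i(t)\ge-\theta\}\big]\le Cd/b^2$.
\item[(ii)] Let $1/\eta$ be a positive integer and let $T_j=\frac12e^{j\eta}$. Then
\[
\E\Big[\one_\cG\sum_{j=1}^{L/\eta}\#\big\{i\in[n]:\ h_i(T_{j-1})\le-\theta-b,\ \ h_i(T_j)\ge-\theta\big\}\Big]\le\frac{C\eta dL}{b^3}.
\]
\end{enumerate}
\end{prp}

The only quantum ingredient is the following standard form of Grover search.

\begin{lemma}\label{lem:grover}
Suppose that an unknown number $N$ of the indices in $[n]$ are marked, and let $\delta\in(0,1/2)$. There is a quantum algorithm that outputs the marked set with probability at least $1-\delta$, and whose expected number of queries to the marking is $\cO(\sqrt{nN}+\sqrt n\log(n/\delta))$.
\end{lemma}

Applying Proposition~\ref{prp:cross} and Lemma~\ref{lem:grover} at every level gives our main result.

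\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1/2]$, there is a quantum algorithm that makes
\[
\cO\big(\sqrt{nd}\,\log(d/\varepsilon)\,\log^4n\big)
\]
row queries and, with probability at least $9/10$, outputs $w\in[-1,1]^d$ with $\Phi(w)\le\Phi^*+\varepsilon$.
\end{thm}

\begin{remark}
\citet[Section 5.1]{sun2025} report a conjecture, which they attribute to Apers and Gribling, that linear programming needs order $d\sqrt n$ queries. For row queries and polynomial precision, Theorem~\ref{thm:main} and Corollary~\ref{cor:lp} below rule this out, for example at $n=d^3$. There is no conflict with the $\Omega(d)$ lower bound for quantum separation oracles \citep{vanapeldoorn2020b}. Our searches ask for constraints that are \emph{nearly} active at a feasible point, and a separation oracle does not reveal these.
\end{remark}

\begin{remark}
For $d\le n$, the proof shows that there are $\cO(\sqrt d\,L\log^2n)$ rounds, and that on $\cG$ the expected number of rows collected is $\cO(dL\log^6n)$. The same bounds therefore hold for a classical protocol in which the rows are split among parties who share random bits. In each round, the parties broadcast those of their rows that pass the test in line 4.
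\end{remark}

\section{Applications and Lower Bounds}
\label{sec:apps}

We now return to classification. The choice $g(w)=\|w\|_2^2/2$ turns \eqref{eq:problem} into the hard-margin support vector machine, and a random projection handles large margins.

\begin{crl}\label{cor:class}
Suppose that \eqref{eq:margin} holds for a given $\gamma\in(0,1/2]$. Each of the following can be done with probability at least $2/3$.
\begin{enumerate}
\item[(i)] For $\delta\in(0,1/2]$, a unit vector with margin at least $(1-\delta)\gamma^*$ can be found with $\cO\big(\sqrt{nd}\log\frac{d}{\delta\gamma}\log^4n\big)$ row queries, or with $\cO\big(d^{3/2}\sqrt{n}\log\frac{d}{\delta\gamma}\log^4n\big)$ entry queries.
\item[(ii)] A separator can be found with $\tO\big(\min\{n,\sqrt{nd},\sqrt n/\gamma\}\log(1/\gamma)\big)$ row queries.
\end{enumerate}
\end{crl}

The same $g$, with $\alpha_i=-x_i$ and $\beta_i=\|x_i\|_2^2/2$, gives $\Phi(w)=\frac12\max_i\|w-x_i\|_2^2$. So Theorem~\ref{thm:main} also computes minimum enclosing balls to high precision. A linear $g$ gives linear programming.

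\begin{crl}\label{cor:lp}
Let $\|c\|_2\le1$ and $\varepsilon\in(0,1/2]$. Suppose that the program
\[
\mathrm{OPT}=\min\big\{c^\top w:\ w\in[-1,1]^d,\ \alpha_i^\top w+\beta_i\le0\text{ for all }i\in[n]\big\}
\]
is feasible. With $\cO(\sqrt{nd}\log(d/\varepsilon)\log^4n)$ row queries one can find, with probability at least $9/10$, a point $w\in[-1,1]^d$ such that $c^\top w\le\mathrm{OPT}+\varepsilon$ and $\max_i(\alpha_i^\top w+\beta_i)\le\varepsilon$.
\end{crl}

The polynomial factors in Corollary~\ref{cor:class} cannot be improved in either query model.

\begin{thm}\label{thm:lower}
Consider a quantum algorithm that outputs a separator with probability at least $2/3$ on every data set satisfying \eqref{eq:margin}.
\begin{enumerate}
\item[(i)] If $n,d\ge2$ and $\gamma\le1/2$, it needs $\Omega(\min\{n,\sqrt{nd},\sqrt n/\gamma\})$ row queries.
\item[(ii)] If $d\ge3$, $n\ge2d$ and $\gamma\le1/(3d^2)$, it needs $\Omega(d^{3/2}\sqrt n)$ entry queries.
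\end{enumerate}
\end{thm}

\section{Conclusion}
Up to logarithmic factors, training a linear classifier on $n$ separable examples in dimension $d$ takes no more quantum queries than finding $d$ marked items among $n$. The same holds for bounded linear programs. The reason is that a barrier with random activation thresholds has a central path whose relevant constraints are few and change slowly.

Two questions remain. First, our algorithm computes exact centers and looks up $n$ data-independent offsets in superposition. Both operations are free in the query model, and we have not analyzed their cost in gates. Second, our lower bounds do not grow with the precision, so we have not shown that the factor $\log(1/\varepsilon)$ is necessary.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}

\vspace{20pt}
\noindent{\bf\LARGE Appendix}

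\section{Proof of Results}

\subsection{Proof of Lemma~\ref{lem:center}}\label{sec:proof_center}
\begin{proof}
Write $F=F_{t,W}$. Sums over $i$ range over $\cB\cup W$. Since $\psi$ is twice continuously differentiable, so is $F$, jointly in $(z,M,t,\rho)$.

\emph{Step 1: existence.} Let $\mu_j=\frac12\log M_{jj}$. For each $j\in[D]$, the box has a facet with normal $\be_j$, and its slack is at most $102\sqrt d$. By Hadamard's inequality,
\[
F(z,M)\ge tf(z)-r+\sum_{j=1}^D\Big(-\mu_j+\psi\big(\mu_j-\log(102\sqrt d)\big)\Big).
\]
The term $tf(z)-r$ is bounded on the box. Each summand is bounded below and tends to infinity with $\mu_j$. Hence the diagonal of $M$ is bounded on any sublevel set of $F$. Since $\psi\ge0$, the determinant of $M$ is bounded away from zero there. So $M$ ranges in a compact set of positive definite matrices. Every penalty in \eqref{eq:barrier} is then bounded, and since $a_i\ne0$, every slack is bounded away from zero. Thus the sublevel sets are compact subsets of the domain. The domain is open and contains $((0,2),I_D)$, so a minimizer exists and is a stationary point.

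\emph{Step 2: convexity along curves.} Fix $(z,M)$ in the domain. For $\xi\in\R^D$ and a symmetric matrix $S$, consider the curve
\begin{equation}\label{eq:curve}
\tau\longmapsto\big(z+\tau M^{1/2}\xi,\ M^{1/2}e^{2\tau S}M^{1/2}\big).
\end{equation}
Any other point $(z',M')$ of the domain is reached at $\tau=1$ by taking $\xi=M^{-1/2}(z'-z)$ and $S=\frac12\log(M^{-1/2}M'M^{-1/2})$. This curve stays in the domain for $\tau\in[0,1]$. Put
\[
p_i=u_i^\top Su_i,\qquad v_i=\frac{a_i^\top M^{1/2}\xi}{s_i(z)}=e^{h_i-\rho_i}\,u_i^\top\xi .
\]
Along \eqref{eq:curve}, the term $-\frac12\log\det M$ is affine in $\tau$ with slope $-\tr S$, and the height of constraint $i$ equals
\[
h_i(z,M)+\tfrac12\log\big(u_i^\top e^{2\tau S}u_i\big)-\log(1-\tau v_i).
\]
In an eigenbasis of $S$ the middle term is a log-sum-exp function, so the height is convex in $\tau$. Its derivatives at $\tau=0$ are
\begin{equation}\label{eq:derivs}
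\dot h_i=p_i+v_i,\qquad \ddot h_i=2\big(\|Su_i\|_2^2-p_i^2\big)+v_i^2 .
\end{equation}
Since $\psi$ is convex and nondecreasing, $F$ is convex along every such curve.

\emph{Step 3: stationarity.} The derivative of $F$ at $\tau=0$ is
\[
(t\nabla f(z)-\be_D)^\top M^{1/2}\xi-\tr S+\sum_i\lambda_i(p_i+v_i).
\]
It vanishes for all $(\xi,S)$ if and only if \eqref{eq:kkt} holds. Taking the trace of the first identity in \eqref{eq:kkt} gives $\sum_i\lambda_i=D$. Evaluating its quadratic form at the unit vector $u_i$ gives $\lambda_i\le1$, that is, $h_i\le1$.

\emph{Step 4: curvature.} At a stationary point, let $Q(\xi,S)$ be the second derivative of $F$ along \eqref{eq:curve} at $\tau=0$. This is the Hessian form of $F$ in the local coordinates $(\xi,S)$. Since $h_i\le1$, we have $\psi''(h_i)=2(h_i)_+\ge2\lambda_i$. By \eqref{eq:derivs} and the convexity of $f$,
\[
Q(\xi,S)\ge\sum_i\lambda_i\Big[2\big(\|Su_i\|_2^2-p_i^2\big)+v_i^2+2(p_i+v_i)^2\Big].
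\]
The Cauchy--Schwarz inequality, applied to $p_i=(p_i+v_i)-v_i$, gives $\frac25p_i^2\le2(p_i+v_i)^2+\frac12v_i^2$. Also $p_i^2\le\|Su_i\|_2^2$. Therefore each bracket is at least $\frac25\|Su_i\|_2^2+\frac12v_i^2$. By \eqref{eq:kkt} we have $\sum_i\lambda_i\|Su_i\|_2^2=\|S\|_F^2$, and so
\begin{equation}\label{eq:curv}
Q(\xi,S)\ge\frac25\|S\|_F^2+\frac12\sum_i\lambda_iv_i^2 .
\end{equation}
The vectors $u_i$ with $\lambda_i>0$ span $\R^D$, so $Q$ is positive definite. Together with Step 2, this shows that every stationary point is a strict global minimizer. Hence there is only one. Its continuous differentiability in $(t,\rho)$ follows from the implicit function theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
\textbf{(i)} A constraint with $h_i\le0$ has $\lambda_i=0$ and does not contribute to \eqref{eq:kkt}. So $(z(t),M(t))$ is a stationary point of $F_{t,W}$, and Lemma~\ref{lem:center} applies.

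\textbf{(ii)} Let $(z,M)$ be the center of $W=\emptyset$ at $t=1/2$. Label the upper and lower facets in the coordinate $r$ by $+$ and $-$. The last coordinate of the second identity in \eqref{eq:kkt} reads
\[
-\frac12+\frac{\lambda_+}{s_+}-\frac{\lambda_-}{s_-}=0 .
\]
Hence $100\sqrt d-r=s_+\le2\lambda_+\le2$. All facets have height at most one, so $\|\be_D\|_M\le2e$. For $j\le d$, one of the two facets in coordinate $j$ has slack at most one, so $\|\be_j\|_M\le e$. For every row $i\in[n]$, it follows that
\[
\|a_i\|_M\le e\|\alpha_i\|_1+2e\le3e\sqrt d,\qquad s_i(z)\ge100\sqrt d-2-2\sqrt d\ge96\sqrt d .
\]
Thus $h_i(z,M)\le\log(e/32)+1\le-1$. In particular, $(z,M)$ lies in the domain of $F_{1/2,[n]}$ and satisfies \eqref{eq:kkt} for $W=[n]$. It is therefore the full center.

\textbf{(iii)} All slacks at $z=z(t)$ are positive, which gives the first two inequalities. Let $z^*=(w^*,r^*)$ satisfy all the constraints, with $f(z^*)=\Phi^*$. By convexity and \eqref{eq:kkt},
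\[
\big(tf(z)-r\big)-\big(t\Phi^*-r^*\big)\le(t\nabla f(z)-\be_D)^\top(z-z^*)=\sum_i\lambda_i\frac{s_i(z)-s_i(z^*)}{s_i(z)}\le D .
\]
Hence $t(f(z)-\Phi^*)\le D+102\sqrt d\le104d$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:sens}, Lemma~\ref{lem:cost}, and Proposition~\ref{prp:cross}}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
We work at the full center, in the coordinates $(\xi,S)$ of Section~\ref{sec:proof_center}. We use the letter $Q$ for both the Hessian form and its matrix. If $\lambda_j>0$, then $h_j>0$, and so $e^{h_j-\rho_j}\ge e^{-1}$. By \eqref{eq:kkt}, this gives $\sum_j\lambda_jv_j^2\ge e^{-2}\|\xi\|_2^2$. Then \eqref{eq:curv} implies
\begin{equation}\label{eq:curv2}
Q(\xi,S)\ge\frac25\|S\|_F^2+\frac{1}{2e^2}\|\xi\|_2^2 .
\end{equation}
For every $i$, active or not, we have $e^{h_i-\rho_i}\le e$. By \eqref{eq:derivs}, \eqref{eq:curv2} and Cauchy--Schwarz,
\[
\dot h_i^2\le\big(\|S\|_F+e\|\xi\|_2\big)^2\le\big(\tfrac52+2e^4\big)Q(\xi,S)\le112\,Q(\xi,S).
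\]
Equivalently, $\|\nabla h_i\|_{Q^{-1}}^2\le112$.

Differentiating the equation $\nabla F=0$ in $\rho_i$ shows that the center moves with velocity $-\psi''(h_i)Q^{-1}\nabla h_i$. The offset also enters \eqref{eq:height} directly, so
\[
\frac{\partial h_i(t;\rho)}{\partial\rho_i}=1-2(h_i)_+\|\nabla h_i\|^2_{Q^{-1}}\in\big[1-224(h_i)_+,\ 1\big].
\]

Differentiating the same equation in $\log t$ gives the velocity $-Q^{-1}\omega$, where $\omega$ is the linear form $(\xi,S)\mapsto t\nabla f(z)^\top M^{1/2}\xi$. By \eqref{eq:kkt},
\[
\omega(\xi,S)=\be_D^\top M^{1/2}\xi-\sum_j\lambda_jv_j .
\]
One of the two facets in the coordinate $r$ has slack at most $51\sqrt d$, so $\|\be_D\|_M\le51e\sqrt d$. We bound the first term by \eqref{eq:curv2}, and the second by Cauchy--Schwarz, $\sum_j\lambda_j=D\le2d$ and \eqref{eq:curv}. This yields
\[
|\omega(\xi,S)|\le\big(51\sqrt2\,e^2\sqrt d+\sqrt{2D}\big)\sqrt{Q(\xi,S)}\le540\sqrt{d\,Q(\xi,S)} .
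\]
Hence $|t\,\partial h_i/\partial t|\le\|\nabla h_i\|_{Q^{-1}}\|\omega\|_{Q^{-1}}\le540\sqrt{112d}\le6000\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Write $F_t=F_{t,[n]}$, and let $P$ and $P'$ be the full centers at times $t$ and $t'$. Freeze the numbers $\lambda_i=\psi'(h_i(t))$ and split
\[
F_t=\Lambda+\sum_i\big(\psi(h_i)-\lambda_ih_i\big),\qquad \Lambda=tf-r-\frac12\log\det M+\sum_i\lambda_ih_i .
\]
The function $\Lambda$ is convex along the curves \eqref{eq:curve}, and its gradient at $P$ equals that of $F_t$, which is zero. Hence $\Lambda(P')\ge\Lambda(P)$. Each function $h\mapsto\psi(h)-\lambda_ih$ is minimized at $h_i(t)$, so no summand decreases from $P$ to $P'$. If $h_i(t)\le0$, then $\lambda_i=0$ and the summand increases by exactly $\psi(h_i(t'))$. Therefore
\[
\sum_{i\in[n]:\ h_i(t)\le0}\psi(h_i(t'))\le F_t(P')-F_t(P)=F_{t'}(P')-F_{t'}(P)+(t'-t)\big(f(z(t))-f(z(t'))\big).
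\]
The claim follows because $P'$ minimizes $F_{t'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:cross}]
Put $\sigma=\theta+b$, so that $\sigma\le1/q\le1/2$.

\emph{Step 1: raising one offset.} Fix $\rho\in[0,1/2]^n$, $i\in[n]$ and $t>0$. We claim that
\begin{align}
h_i(t;\rho)\le-\theta-b\quad&\Longrightarrow\quad h_i(t;\rho+\sigma\be_i)\le0,\label{eq:shift1}\\
h_i(t;\rho)\ge-\theta\quad&\Longrightarrow\quad h_i(t;\rho+\sigma\be_i)\ge b/2.\label{eq:shift2}
\end{align}
Let $\chi(\tau)=h_i(t;\rho+\tau\be_i)$ for $\tau\in[0,\sigma]$. These offsets stay in $[0,1]^n$, so Lemma~\ref{lem:sens} applies. It gives $\chi'\le1$, which proves \eqref{eq:shift1}. It also gives $\chi'=1$ wherever $\chi\le0$ and, since $b\le1/224$, $\chi'\ge1/2$ wherever $\chi\le b/2$. In particular, $\chi$ cannot cross any level in $(-\infty,b/2]$ downwards.

Now suppose that $\chi(0)\ge-\theta$. If $\chi(\theta)<0$, then $\chi<0$ throughout $[0,\theta]$. This gives $\chi(\theta)=\chi(0)+\theta\ge0$, a contradiction. So $\chi(\theta)\ge0$. If $\chi(\sigma)<b/2$, then $\chi<b/2$ throughout $[\theta,\sigma]$. This gives $\chi(\sigma)\ge\chi(\theta)+b/2\ge b/2$, again a contradiction. This proves \eqref{eq:shift2}.

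\emph{Step 2: change of measure.} The density of $\rho+\sigma\be_i$ is everywhere at most $e^{q\sigma}\le e$ times the density of $\rho$. For every measurable set $A$, we therefore have
\begin{equation}\label{eq:measure}
\mathbb P(\rho+\sigma\be_i\in A)\le e\,\mathbb P(\rho\in A).
\end{equation}

\emph{Step 3: part (i).} By \eqref{eq:shift2} and \eqref{eq:measure},
\[
\mathbb P\big(\cG,\ h_i(t)\ge-\theta\big)\le e\,\mathbb P\big(h_i(t)\ge b/2\big).
\]
Since $\sum_i(h_i(t))_+^2=D$, at most $4D/b^2$ constraints have height at least $b/2$, whatever the offsets are. Summing over $i$ proves (i).

\emph{Step 4: part (ii).} We apply \eqref{eq:shift1} at time $T_{j-1}$ and \eqref{eq:shift2} at time $T_j$. Both use the same shift, so \eqref{eq:measure} gives
\[
\mathbb P\big(\cG,\ h_i(T_{j-1})\le-\theta-b,\ h_i(T_j)\ge-\theta\big)\le e\,\mathbb P\big(h_i(T_{j-1})\le0,\ h_i(T_j)\ge b/2\big).
\]
Let $J=L/\eta$ and $G_j=f(z(T_j))-\Phi^*$. By Lemma~\ref{lem:path}(iii), $0\le G_j\le104d/T_j$. Since $\psi(b/2)=b^3/24$, Lemma~\ref{lem:cost} shows that the number of pairs $(i,j)$ for which the event on the right occurs is at most $24/b^3$ times
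\begin{align*}
\sum_{j=1}^J(T_j-T_{j-1})(G_{j-1}-G_j)&=(e^\eta-1)\sum_{j=1}^JT_{j-1}(G_{j-1}-G_j)\\
&\le2\eta\Big(T_0G_0+\sum_{j=1}^{J-1}(T_j-T_{j-1})G_j\Big)\le208\,\eta d\,(1+L).
\end{align*}
Here we summed by parts and used $G_J\ge0$, $e^\eta-1\le2\eta$ and $T_j-T_{j-1}\le\eta T_j$. This bound holds for all offsets, so summing the probabilities over $i$ and $j$ proves (ii).
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:grover} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:grover}]
When $j\ge1$ indices are marked and $j$ is unknown, the algorithm of \citet{boyer1998} returns a marked index after an expected $\cO(\sqrt{n/j})$ queries. Call a run that is cut off after $C\sqrt n$ queries an \emph{attempt}. For large $C$, Markov's inequality shows that an attempt succeeds with probability at least $1/2$ whenever $j\ge1$. We repeat attempts, unmark each index found, and stop after $\lceil\log_2(n/\delta)\rceil$ consecutive failures. The probability of stopping too early is at most $N\delta/n\le\delta$. For each $j\ge1$, the expected number of attempts made while $j$ indices remain is at most two. The expected cost is thus $\cO(\sum_{j\le N}\sqrt{n/j}+\sqrt n\log(n/\delta))$, as claimed.
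\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d>n$ or $L>n$, reading all the rows is within the stated bound. So assume $d,L\le n$. Then
\[
m=\cO(\log n),\qquad 1/b=\cO(\log^2n),\qquad 2^m=\cO(\sqrt d\log^2n),\qquad K=n^{\cO(1)} .
\]
Moreover $\mathbb P(\cG^c)\le ne^{-q/2}\le1/100$. We first study the \emph{ideal run} of Algorithm~\ref{alg:1}, in which every search is correct. It is a deterministic function of the offsets. Let $W_k$ be its working set after step $k$, with $W_0=\emptyset$, and let $N_k=|W_k\setminus W_{k-1}|$. Note that $\nu(0)=m$.

\textbf{(a) Correctness.} We show by induction that, on $\cG$,
\begin{equation}\label{eq:invariant}
h_i(t_k)<-(\nu(k)+1)\,b\qquad\text{for all }i\in[n]\setminus W_k .
\end{equation}
For $k=0$, this follows from Lemma~\ref{lem:path}(ii), since $(m+1)b<1$. Suppose it holds for $k-1$. By Lemma~\ref{lem:sens}, every $i\in[n]\setminus W_{k-1}$ satisfies
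\[
h_i(t_k)<-b+6000\sqrt d\,2^{-m}\le0 .
\]
By Lemma~\ref{lem:path}(i), line 3 computes the full center $(z(t_k),M(t_k))$. Lines 4 and 5 then establish \eqref{eq:invariant} for $k$. Finally, $t_K=e^L/2\ge104d/\varepsilon$, so Lemma~\ref{lem:path}(iii) shows that the output satisfies $\Phi(w)\le\Phi^*+\varepsilon$.

\textbf{(b) Batch sizes.} We claim that for $0\le\ell\le m$,
\begin{equation}\label{eq:batch}
\E\Big[\one_\cG\sum_{k\in[K]:\ \nu(k)=\ell}N_k\Big]\le\frac{C\,2^{\ell-m}dL}{b^3}.
\end{equation}
Put $\theta=(\ell+1)b$, so that $\theta\le1/q-b$. On $\cG$, a row $i$ added at a step $k$ of level $\ell$ has $h_i(t_k)\ge-\theta$. If $\ell=m$, there are $L$ such steps, and \eqref{eq:batch} follows from Proposition~\ref{prp:cross}(i).

If $\ell<m$, then $k$ is an odd multiple of $2^\ell$, and so $\nu(k-2^\ell)\ge\ell+1$. The working set only grows, so $i\notin W_{k-2^\ell}$. By \eqref{eq:invariant}, $h_i(t_{k-2^\ell})<-\theta-b$. The times $t_{k-2^\ell}$ and $t_k$ are consecutive points of the grid in Proposition~\ref{prp:cross}(ii) with $\eta=2^{\ell-m}$. That proposition now gives \eqref{eq:batch}.

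At most $L2^{m-\ell}$ steps have level $\ell$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{eq:sumroot}
\E\Big[\one_\cG\sum_{k=1}^K\sqrt{N_k}\Big]\le\sum_{\ell=0}^m\Big(L2^{m-\ell}\cdot\frac{C\,2^{\ell-m}dL}{b^3}\Big)^{1/2}=\cO\big(\sqrt d\,L\log^4n\big).
\end{equation}

\textbf{(c) Queries.} We implement line 4 by Lemma~\ref{lem:grover} with $\delta=1/(100K)$. With probability at least $99/100$, no search errs. Up to the first error, the actual run agrees with the ideal run. Given the offsets, and given that no earlier search erred, step $k$ costs $\cO(\sqrt{nN_k}+\sqrt n\log n)$ queries in expectation. This includes reading the new rows, since $N_k\le\sqrt{nN_k}$.

Let $X$ be the number of queries made through the first erroneous step, or in the whole run if there is none. By \eqref{eq:sumroot},
\[
\E[\one_\cG X]=\cO\big(\sqrt{nd}\,L\log^4n+K\sqrt n\log n\big)=\cO\big(\sqrt{nd}\,L\log^4n\big).
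\]
We abort the algorithm if it exceeds twenty times this bound. By Markov's inequality, the total probability of failure is at most $1/100+1/100+1/20<1/10$. Since $L=\cO(\log(d/\varepsilon))$, the theorem follows.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:class} and~\ref{cor:lp}}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
\textbf{(i)} Apply Theorem~\ref{thm:main} with $g(w)=\|w\|_2^2/2$, $\alpha_i=-y_ix_i$, $\beta_i=0$ and $\varepsilon=\delta\gamma^2/2$. Let $w^*$ be a unit vector attaining \eqref{eq:margin}. Then $\gamma^*w^*$ lies in the cube, so $\Phi^*\le-(\gamma^*)^2/2$. The output therefore satisfies $\Phi(w)\le-(1-\delta)(\gamma^*)^2/2<0$, and in particular $w\ne0$. Let $\mu$ be the margin of $w/\|w\|_2$. Then
\[
\Phi(w)=\tfrac12\|w\|_2^2-\mu\|w\|_2\ge-\mu^2/2 .
\]
Since $\Phi(w)<0$, we have $\mu>0$, and hence $\mu\ge\sqrt{1-\delta}\,\gamma^*\ge(1-\delta)\gamma^*$. Simulating each row query by $d+1$ entry queries gives the second bound.

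\textbf{(ii)} The bound $n$ is trivial, and the bound $\sqrt{nd}$ follows from (i). For the third bound we use the Johnson--Lindenstrauss lemma \citep{dasgupta2003}. For $d'=\cO(\gamma^{-2}\log n)$, it provides a data-independent random linear map $\Pi:\R^d\to\R^{d'}$ with the following property. With probability at least $9/10$, the squared norms of $w^*$, $x_i$ and $x_i\pm w^*$, for all $i$, are preserved within a factor $1\pm\gamma/2$. On this event, polarization gives $y_i(\Pi x_i)^\top\Pi w^*\ge\gamma/2$. So the examples $(\Pi x_i/2,y_i)$ lie in the unit ball and have margin at least $\gamma/8$. A row query to them costs two row queries to the data. By (i), we find a separator $w'$ for them with $\tO(\sqrt n\,\gamma^{-1}\log(1/\gamma))$ queries. Then $\Pi^\top w'$ separates the original data.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Append a zero row, and take $g(w)=\kappa c^\top w$ with $\kappa=\varepsilon/(3\sqrt d)$. Then $\Phi^*\le\kappa\,\mathrm{OPT}$. Theorem~\ref{thm:main} with accuracy $\kappa\varepsilon$ returns $w$ such that
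\[
\kappa c^\top w+\max_i(\alpha_i^\top w+\beta_i)_+\le\kappa\,\mathrm{OPT}+\kappa\varepsilon .
\]
Thus $c^\top w\le\mathrm{OPT}+\varepsilon$. Since $\mathrm{OPT}-c^\top w\le2\sqrt d$, every violation is at most $\kappa(2\sqrt d+\varepsilon)\le\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the adversary theorem of \citet{ambainis2002} in the following form. Consider a symmetric relation on inputs over a finite alphabet, such that related inputs have different values of a Boolean function and every input has at least $R$ neighbors. Let $l_{X,p}$ be the number of neighbors of $X$ that differ from $X$ at position $p$. Suppose that $l_{X,p}\,l_{Y,p}\le l$ whenever $X$ and $Y$ are neighbors that differ at $p$. Then computing the function with bounded error takes $\Omega(R/\sqrt l)$ quantum queries.

\begin{proof}
In both constructions all labels are $+1$. There are $k$ blocks of $2H$ examples, and each block is divided into a positive and a negative half. Exactly one example in each block is \emph{special}, and the others are \emph{ordinary}. Let $\sigma_j\in\{\pm1\}$ indicate the half that contains the special example of block $j$. We arrange that every separator reveals $\sigma_1,\dots,\sigma_k$, and we bound the cost of computing $\prod_j\sigma_j$. Unused coordinates are set to zero.

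\textbf{(i)} Let $k=\min\{d-1,\lfloor\gamma^{-2}\rfloor-1,\lfloor n/2\rfloor\}$ and $H=\lfloor n/(2k)\rfloor$. The special example of block $j$ is $\sigma_j\be_j$. All the other $n-k$ examples equal $\be_{k+1}$. The vector $(\sigma_1,\dots,\sigma_k,1)$ shows that the margin is at least $1/\sqrt{k+1}\ge\gamma$. Every separator has $\mathrm{sign}(w_j)=\sigma_j$.

Call two inputs neighbors if one is obtained from the other by moving one special example to the other half of its block. Then $R=kH$. A special row is changed by $H$ neighbors, and an ordinary row by at most one. A row at which two neighbors differ is special in one of them and ordinary in the other, so we may take $l=H$. The lower bound is $\Omega(k\sqrt H)=\Omega(\sqrt{nk})$, as required.

\textbf{(ii)} Let $k$ be the largest odd integer with $2k+1\le d$. Let $H=\lfloor n/(2k)\rfloor-1$, which is at least $n/(6k)$ because $n\ge4k$. Write weight vectors as $(w_0,v,w')\in\R\times\R^k\times\R^k$. We describe each example by the inequality that it imposes on a separator. There are $2k$ fixed examples,
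\begin{equation}\label{eq:fixed}
\frac{w_0}{2k}\pm(v_a-w_0)>0,\qquad a\in[k],
\end{equation}
and we repeat one of them to bring the total to $n$. An example in half $\sigma$ of block $j$ carries a hidden string $\zeta\in\{\pm1\}^k$ and imposes
\begin{equation}\label{eq:hidden}
w_0+2\zeta^\top v+\sigma w'_j>0 .
\end{equation}
The entries of $\zeta$ sum to $+1$ for an ordinary example and to $-1$ for a special one.

All coefficient vectors have norm at most $\sqrt{6k}$, and we divide them by this number. The vector with $w_0=1$, $v_a=1$ and $w'_j=2\sigma_j$ has norm at most $\sqrt{6k}$. It makes every left-hand side in \eqref{eq:fixed} and \eqref{eq:hidden} at least $1/(2k)$. So the margin is at least $1/(12k^2)\ge1/(3d^2)$. Conversely, for any separator, \eqref{eq:fixed} gives $w_0>0$ and $|v_a-w_0|<w_0/(2k)$. For a special string, this implies $2\zeta^\top v<-2w_0+w_0=-w_0$. Then \eqref{eq:hidden} gives $\sigma_jw'_j>0$, so the separator reveals every $\sigma_j$.

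Let $A=(k+1)/2$. A neighbor of an input is obtained as follows. Choose a block, and flip one of the $A$ negative entries of its special string. Then choose an example in the other half of that block, and flip one of the $A$ positive entries of its string. This relation is symmetric, it changes $\prod_j\sigma_j$, and it has $R=kHA^2$. An entry of a special string is changed by at most $HA$ neighbors, and an entry of an ordinary string by at most $A$. As in (i), we may take $l=HA^2$. The lower bound is $\Omega(kA\sqrt H)=\Omega(d^{3/2}\sqrt n)$.
\end{proof}

\end{document}
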